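# Approximation Thresholds for Omnichannel Assortment Optimization without a Features Tree

Claude

*Autonomous unpublished manuscript*

**Problem Definition:** A retailer sells a catalog online and displays part of it in a physical store. When a feature is seen in the store, the logit weight of every online product with that feature changes. If the features form a tree, Lo and Topaloglu (2022) find the best display exactly when everyone buys online (the showroom setting), and to any accuracy when some customers buy in the store (the general setting). We ask how much of this survives without the tree. **Academic/Practical Relevance:** Attributes such as brand and colour cut across one another, and catalogs rarely contain every combination. Such catalogs are the ground truth that the features tree is meant to approximate. **Methodology:** We match simple algorithms with gap reductions. The only complexity assumption is P ≠ NP. **Results:** Suppose revenues differ by a factor of at most $\rho$, and each product's feature-level utility revisions sum to at most $\ln\kappa$ in absolute value. In the showroom setting, with any number of feature classes, the best polynomial-time approximation factor is exactly

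$$\max\left\{\sqrt\kappa,\ \left(\frac{1+\sqrt{\rho D}}{\sqrt\rho+\sqrt D}\right)^2\right\},\qquad D=\frac{\sqrt\kappa\,(1+\kappa)}2 .$$

The better of the empty display and the full display attains it. In either setting, with a fixed number $L\ge2$ of classes and unrestricted revisions, the best factor is exactly $\rho$ once $\rho$ exceeds a constant depending on $L$. For equal revenues we determine it up to a polynomial in $L$, and it grows as $((1+o(1))L/\ln L)^L$. **Managerial Implications:** Structure in the catalog is what makes near-optimal guarantees possible. For an unstructured showroom, no efficient method has a better worst-case guarantee than comparing two displays.

*Key words:* assortment optimization; omnichannel retailing; hardness of approximation

## 1. Introduction

A showroom informs customers about more products than it holds. A customer who handles one leather bag revises her opinion of all leather bags, and also of all bags of that size. The retailer cannot show the leather without showing some size, so revealing an attractive feature may require revealing an unattractive one.

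Lo and Topaloglu (2022) manage this trade-off by arranging the features in a tree. They obtain a polynomial-time algorithm for the showroom setting and a fully polynomial-time approximation scheme (FPTAS) for the general setting. They also introduce a *ground-truth model*, in which each product takes one value in each of $L$ feature classes and any set of combinations may be carried. On random instances with two or three classes, a fitted tree earns about 94% of the optimal revenue.

This raises the question of whether their guarantees extend to the ground-truth model, by fitting trees or by any other method. We show that they do not, and we identify the guarantees that take their place.

### 1.1. Our Contributions

The *threshold* of a family of instances is the infimum of the factors $\alpha$ such that a polynomial-time algorithm always earns a $1/\alpha$ fraction of the optimal revenue. Under a features tree the threshold is 1. Table 1 gives our results for the ground-truth model. There, $G(\kappa,\rho)$ is the expression displayed in the abstract, and

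$$\Gamma_L=\max_{1\le a\le L}\binom{a(L-1)}{L-a}.$$

| Setting | Classes | Utility revisions | Threshold |
|---|---|---|---|
| Showroom | unrestricted | at most $\ln\kappa$ per product | exactly $G(\kappa,\rho)$ |
| Showroom | 2 | unrestricted | exactly $\rho$, for $\rho\ge4$ |
| General | 2 | unrestricted | exactly $\rho$, for $\rho\ge16$ |
| Either | fixed $L\ge2$ | unrestricted | between $\max\{\rho,\Gamma_L/(200L^5)\}$ and $\max\{\rho,3L^7\Gamma_L\}$ |

Table 1: Thresholds for revenue ratio at most $\rho$, assuming P ≠ NP.

The first row is our main result. It holds for every $\kappa>1$ and every $\rho$, so it covers arbitrarily mild showroom effects. For example, when $\kappa=4$ the threshold is 2 with equal revenues and 5 with unrestricted revenues.

The next two rows show that two crossing classes already rule out any constant factor that is independent of the revenues.

The last row shows that the threshold is superexponential in $L$ even with equal revenues. Each of a product's $L$ features is either seen or unseen, which might suggest a threshold of at most $2^L$. However, a feature can be shown only through a product, and that product brings $L-1$ other features with it. The quantity $\Gamma_L$ measures this cost.

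We also show that the dependence on $\rho$ disappears in the showroom setting if the retailer can choose the online assortment freely.

### 1.2. Literature Review

The closest works are Lo and Topaloglu (2022) and Dzyabura and Jagabathula (2018). The latter introduced feature-based revisions for catalogs that contain every combination of feature values. Their showroom problem is polynomial-time solvable with equal revenues. With general revenues it is NP-hard but has an FPTAS. The hardness results in both papers concern exact optimization. We know of no earlier approximation threshold for arbitrary catalogs.

Hardness of approximation is known for ranking-based models (Aouad et al. (2018)), logit mixtures (Désir et al. (2022)), and multi-purchase logit models (Chen et al. (2022), He et al. (2026)). In those problems the retailer controls which products can be bought, whereas every product stays available to our online customers. Under regular choice models, revenue-ordered assortments lose a factor of at most $1+\ln\rho$ (Berbeglia and Joret (2020)). The loss that we establish is linear in $\rho$.

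Our techniques come from the study of approximation resistance, in which a trivial algorithm is shown to be optimal (Håstad (2001), Chan (2016)). Lemma 2 is a gap version of red-blue set cover and its partial variant (Carr et al. (2000), Miettinen (2008)). Its proof uses the label-list arguments of Lund and Yannakakis (1994) and Feige (1998). Proposition 5 splits constraints into conjunctions, as in Trevisan (1998).

### 1.3. Organization

Section 2 defines the model. Section 3 treats the showroom setting with bounded revisions, and Section 4 treats the general setting with a fixed number of classes. Section 5 gives two extensions, and Section 6 concludes. Three auxiliary lemmas are proved in Appendix A.

## 2. The Model

The products are $N=\{1,\dots,n\}$. Product $i$ has revenue $\pi_i>0$ and initial online weight $w_i>0$. The features are partitioned into $L$ classes, and the feature set $A(i)$ of product $i$ contains one feature from each class. Feature $k$ has a multiplier $\delta_k>0$. All data are rational.

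Under a display $S\subseteq N$, a feature is *seen* if some product in $S$ has it. The online weight of product $i$ is then

$$v_i(S)=w_i\prod_{k\in A(i):\ k\text{ seen}}\delta_k .$$

A fraction $q\in(0,1]$ of customers choose online from all of $N$. The others choose from $S$ with fixed weights $\hat v_i\ge0$. With no-purchase weights $w_0,\hat v_0>0$, the expected revenue is

$$\Pi(S)=q\,\frac{\sum_{i\in N}\pi_iv_i(S)}{w_0+\sum_{i\in N}v_i(S)}+(1-q)\,\frac{\sum_{i\in S}\pi_i\hat v_i}{\hat v_0+\sum_{i\in S}\hat v_i}.$$

The showroom setting is $q=1$. We write $S^*$ for an optimal display, and call $S$ an *$\alpha$-approximation* if $\Pi(S)\ge\Pi(S^*)/\alpha$.

An instance has *revenue ratio* at most $\rho$ if, after scaling, all revenues lie in $[1,\rho]$. It has *swing* at most $\kappa$ if

$$\prod_{k\in A(i)}\max\{\delta_k,1/\delta_k\}\le\kappa\qquad\forall i\in N .$$

For a nonzero weight vector $v$, let $\operatorname{Rev}(v)=\sum_i\pi_iv_i/(w_0+\sum_iv_i)$. Both of our algorithms use the identity

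$$\frac1{\operatorname{Rev}(v)}=\frac{w_0}{\sum_i\pi_iv_i}+\frac{\sum_iv_i}{\sum_i\pi_iv_i}.\tag{1}$$

When a construction gives a product no feature in some class, the product takes a neutral feature of that class, with multiplier 1. In all our hard instances, different products have different feature sets.

## 3. Showroom Setting

Throughout this section $q=1$. Define

$$D=\frac{\sqrt\kappa\,(1+\kappa)}2,\qquad \Phi=\left(\frac{1+\sqrt{\rho D}}{\sqrt\rho+\sqrt D}\right)^2,\qquad G(\kappa,\rho)=\max\{\sqrt\kappa,\Phi\}.$$

We have $\Phi\le D$, and $\Phi\to D$ as $\rho\to\infty$. Accordingly, we set $G(\kappa,\infty)=D$.

### 3.1. Displaying Everything or Nothing

The second term in (1) is the reciprocal of an average revenue. An inequality of Karamata (1948) bounds how far reweighting can move such an average. Appendix A includes a proof.

**Lemma 1.** *If random variables $X$ and $Y$ take values in $[1,\rho]$ and $[1,D]$ respectively, then $\mathbb E[X]\,\mathbb E[Y]\le\Phi\,\mathbb E[XY]$.*

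**Proposition 1.** *If the swing is at most $\kappa$ and the revenue ratio is at most $\rho$, then the better of $\emptyset$ and $N$ is a $G(\kappa,\rho)$-approximation.*

*Proof.* Let $v_i=v_i(S^*)$ and $\bar v_i=(v_i(\emptyset)+v_i(N))/2$. Fix a product $i$. Let $s$ be the product of $\max\{\delta_k,1/\delta_k\}$ over the features of $i$ that are seen under $S^*$, and let $t$ be the same product over its other features. Then $s,t\ge1$ and $st\le\kappa$. Moreover,

$$v_i(\emptyset)/v_i\in[1/s,s],\qquad v_i(N)/v_i\in[1/t,t].$$

Since $1/s+1/t\ge2/\sqrt{st}$ and $s+t\le1+st$, we obtain

$$\frac1{\sqrt\kappa}\le\frac{\bar v_i}{v_i}\le\frac{1+\kappa}2.\tag{2}$$

Now replace $v$ by $\bar v$ in (1). By (2), the first term grows by a factor of at most $\sqrt\kappa$. For the second term, draw $i$ with probability proportional to $v_i$, and put $X=\pi_i$ and $Y=\sqrt\kappa\,\bar v_i/v_i\in[1,D]$. The second term is multiplied by $\mathbb E[X]\mathbb E[Y]/\mathbb E[XY]$, which is at most $\Phi$. Hence $\operatorname{Rev}(\bar v)\ge\Pi(S^*)/G(\kappa,\rho)$.

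Finally, $\operatorname{Rev}(\bar v)$ is obtained by averaging the numerators and the denominators of $\Pi(\emptyset)$ and $\Pi(N)$. It is therefore at most the larger of the two. □

### 3.2. A Matching Lower Bound

We will build instances in which an efficient algorithm must either leave nearly all helpful features unseen or reveal nearly all harmful ones.

A *sample system* consists of a set $\mathcal B$ of blue elements, a set $\mathcal R$ of red elements divided into $d$ types, and an indexed family of *samples*. Each sample contains one blue element and at most one red element of each type. Every blue element lies in the same positive number of samples.

**Lemma 2.** *Let $\eta=1/t$ for an integer $t\ge2$. There is a constant $d$ such that, given a sample system with $d$ types and with $|\mathcal R|$ divisible by $dt$, it is NP-hard to distinguish between the following cases.*

- *YES: Some set of samples covers all blue elements and at most an $\eta$ fraction of the red elements.*
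- *NO: Every set of samples covers at most an $\eta$ fraction of the blue elements or at least a $1-\eta$ fraction of the red elements.*

The proof is in Appendix A. Two issues arise in turning a sample system into a catalog. First, any product can be displayed, so every product that carries a blue element must also carry the red elements of a sample. Second, these extra features count towards the swing. We make their effect negligible by giving red features multipliers close to 1, and we let them act in large blocks.

**Proposition 2.** *Fix $\kappa>1$, $\rho\in[1,\infty]$ and $1\le\alpha<G(\kappa,\rho)$. There is a constant $L$ such that finding an $\alpha$-approximation is NP-hard on instances with $L$ classes, swing at most $\kappa$ and revenue ratio at most $\rho$.*

*Proof.* By continuity we may assume that $\rho$ is finite and rational. Fix rationals $x>0$ and $y\ge0$, to be chosen below. Take a sample system from Lemma 2. Throughout the proof, $o(1)$ denotes a quantity that tends to zero with $\eta$, uniformly over sample systems and displays.

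Let $M=dt$. Choose a rational $g>1$ with $\kappa^{1-\eta}\le g^{2M+3d}\le\kappa$, and put $K=g^{2M}$. Then

$$1\le g^{3d}\le\kappa^{3\eta/2}=1+o(1),\qquad K=\kappa+o(1).$$

Partition $\mathcal R$ into blocks of size $M$, and number the positions within each block.

*Features.* Each blue element $e$ gives two features $e^+$ and $e^-$, with multipliers $\sqrt K=g^M$ and $1/K$. All these features belong to one class.

Each red element $f$ gives two features $f^+$ and $f^-$, with multipliers $g^2$ and $1/g$. The class of $f^\pm$ is determined by its sign, the type of $f$, and the position of $f$ in its block.

A last class gives each product its own neutral feature. Thus $L=2dM+2$.

*Products.* For a sample $\sigma$ with blue element $e$, let $F_\sigma$ contain both $f^+$ and $f^-$ for every red $f\in\sigma$. We create four groups of products. Within each group, the total initial weight is divided equally.

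| One product for each | Features | Revenue | Total initial weight |
|---|---|---|---|
| sample $\sigma$ | $e^+$ and $F_\sigma$ | $1$ | $\eta$ |
| sample $\sigma$ | $e^-$ and $F_\sigma$ | $1$ | $yK/2$ |
| block $Q$ | $f^+$ for $f\in Q$ | $1$ | $y/2$ |
| pair $(\sigma,Q)$ | $e^+$, $F_\sigma$, and $f^-$ for $f\in Q$ | $\rho$ | $x/\sqrt K$ |

In the last group, a feature $f^-$ from $Q$ is not added if $F_\sigma$ already uses its class. This affects at most $d$ elements of $Q$. If $y=0$, the second and third groups are left out. Every product has at most one feature in each class, and its swing is at most $Kg^{3d}\le\kappa$.

*Weights under a display.* Let $\beta^\pm$ be the fraction of blue elements $e$ for which $e^\pm$ is seen. Let $r_Q^\pm$ be the fraction of $f\in Q$ for which $f^\pm$ is seen. Let $V$ be the total weight of the last group, and let $W$ be the total weight of the other groups.

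The features in $F_\sigma$, together with those not added, change any product's weight by a factor between $g^{-3d}$ and $g^{3d}$. The first group has total weight at most $\kappa\eta$. Since all blue elements lie in equally many samples,

$$V=x\left(\beta^++\frac{1-\beta^+}{\sqrt\kappa}\right)\operatorname{avg}_Q\kappa^{-r_Q^-/2}+o(1),\tag{3}$$

$$W=\frac y2\left(\beta^-+(1-\beta^-)\kappa+\operatorname{avg}_Q\kappa^{r_Q^+}\right)+o(1).\tag{4}$$

The functions $\kappa^{-r/2}$ and $\kappa^r$ are Lipschitz on $[0,1]$. So if the mean of the $r_Q^\pm$ is within $\eta$ of an endpoint of $[0,1]$, the corresponding average in (3) or (4) is within $o(1)$ of its value at that endpoint.

*YES case.* Display the products of the first two groups that correspond to the promised samples. Then $\beta^\pm=1$ and $\operatorname{avg}_Qr_Q^\pm\le\eta$, so

$$V=x+o(1),\qquad W=y+o(1).\tag{5}$$

*NO case.* Take any display, and collect the samples that index at least one displayed product. If they cover at most an $\eta$ fraction of $\mathcal B$, then $\beta^\pm\le\eta$. Otherwise they cover at least a $1-\eta$ fraction of $\mathcal R$, and so $\operatorname{avg}_Qr_Q^\pm\ge1-\eta$. In both cases, (3) and (4) give

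$$V\le\frac x{\sqrt\kappa}+o(1),\qquad W\ge\frac{(1+\kappa)y}2-o(1).\tag{6}$$

*The gap $\sqrt\kappa$.* Make all revenues equal to 1, and take $x=1$, $y=0$ and $w_0=1/\eta$. The revenue of a display is then $\eta(V+o(1))$. By (5) and (6), the gap between the two cases tends to $\sqrt\kappa$.

*The gap $\Phi$.* Take $y=1$ and $w_0=\eta$. In the YES case, the optimal revenue is at least $(\rho x+1)/(x+1)-o(1)$. Every display earns at most $(\rho V+W)/(V+W)$, which is nondecreasing in $V/W$. In the NO case $V/W\le x/D+o(1)$, so the optimal revenue is at most $(\rho x+D)/(x+D)+o(1)$. The gap tends to

$$\frac{(\rho x+1)(x+D)}{(x+1)(\rho x+D)}=1+\frac{(\rho-1)(D-1)}{\rho x+D/x+\rho+D}.\tag{7}$$

This expression is maximized at $x=\sqrt{D/\rho}$, where it equals $\Phi$.

Since $\alpha<\max\{\sqrt\kappa,\Phi\}$, one of the two constructions has a gap larger than $\alpha$ for a suitable rational $x$ and a small fixed $\eta$. For that $\eta$, the number of classes is constant and the reduction takes polynomial time. □

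Propositions 1 and 2 give the main result.

**Theorem 1.** *Assume P ≠ NP, and fix $\kappa>1$ and $\rho\in[1,\infty]$. In the showroom setting with swing at most $\kappa$, revenue ratio at most $\rho$ and any number of classes, the threshold is exactly $G(\kappa,\rho)$. The better of the empty display and the full display attains it.*

## 4. General Setting

We now fix the number of classes $L\ge2$ and the online fraction $q\in(0,1]$, and we place no bound on the swing. We use the standard estimate

$$\frac1{m+1}\le\binom mb\frac{b^b(m-b)^{m-b}}{m^m}\le1.\tag{8}$$

It holds because the middle term is the largest of the $m+1$ probabilities of a binomial distribution with parameters $m$ and $b/m$.

### 4.1. Choosing Features to Hide

**Lemma 3.** *Let revenues lie in $[1,\rho]$. If weight vectors $v,v'\ge0$ satisfy $\sum_i\pi_iv_i'\ge\frac1C\sum_i\pi_iv_i$, then $\operatorname{Rev}(v')\ge\operatorname{Rev}(v)/\max\{\rho,C\}$, for any positive no-purchase weight.*

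*Proof.* The claim is trivial if $v=0$. Otherwise, the first term in (1) grows by a factor of at most $C$. The second term always lies in $[1/\rho,1]$, so it grows by a factor of at most $\rho$. □

Call feature $k$ *adverse* if $\delta_k<1$. For a set $Z$ of adverse features, let $S(Z)$ consist of all products with no feature in $Z$. Our algorithm tries polynomially many sets $Z$ and returns the best $S(Z)$.

**Proposition 3.** *For fixed $L\ge2$, a $\max\{\rho,C\}$-approximation can be found in polynomial time, where $C=3L^7\Gamma_L$. If $L=2$, one may take $C=16$. If $L=2$ and $q=1$, one may take $C=4$.*

*Proof.* We first analyze a random $Z$. For each feature seen under $S^*$, fix a product of $S^*$ that has it, and call this product its *witness*. Let $E_i$ be the event that both of the following hold:

- Every adverse feature of $i$ that is unseen under $S^*$ belongs to $Z$.
- Every non-adverse feature of $i$ that is seen under $S^*$ has its witness in $S(Z)$.

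If $i$ has no adverse feature, then it is always displayed, and we instead let $E_i$ be the sure event. In all cases, $E_i$ implies $v_i(S(Z))\ge v_i(S^*)$.

For $j\in S^*$, let $E_j'$ be the event that $j\in S(Z)$. Suppose $i$ has $b\ge1$ adverse features. Then $E_i\cap E_j'$ requires at most $b$ specified features to lie in $Z$, and at most

$$(L-b)(L-1)+L\le P_b:=(L-b+1)L$$

specified features to lie outside $Z$. These two sets are disjoint, because the first is unseen under $S^*$ and the second is seen. If $i$ has no adverse feature, the same bounds hold with $b=L$. Note that $P_b+b\le L^2+1$.

Draw $b$ uniformly from $\{1,\dots,L\}$. Given $b$, put each adverse feature in $Z$ with probability $b/(P_b+b)$, making these decisions $(L^2+1)$-wise independently. By (8),

$$\Pr(E_i\cap E_j')\ge\min_{1\le b\le L}\left[L(L^2+2)\binom{P_b+b}b\right]^{-1}.$$

For $b\ge2$, the term $a=L-b+2$ in the definition of $\Gamma_L$ equals $\binom{P_b+b-2}{b-2}$. Hence $\binom{P_b+b}b\le(L^2+1)^2\Gamma_L$. This also holds for $b=1$, where the left side is $L^2+1$. Since $L(L^2+2)(L^2+1)^2\le3L^7$, both $\Pr(E_i\cap E_j')$ and $\Pr(E_i)$ are at least $1/C$.

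Define

$$X=\frac{\sum_i\pi_iv_i(S^*)\mathbf 1[E_i]}{\sum_i\pi_iv_i(S^*)},\qquad Y=\frac{\sum_{j\in S^*}\pi_j\hat v_j\mathbf 1[E_j']}{\sum_{j\in S^*}\pi_j\hat v_j},$$

with $Y=1$ if its denominator is zero or if $q=1$. Expanding the product gives $\mathbb E[XY]\ge1/C$. As $X,Y\le1$, some outcome has both $X\ge1/C$ and $Y\ge1/C$. Applying Lemma 3 to each channel that has customers shows that this outcome is a $\max\{\rho,C\}$-approximation.

When $L=2$, put each adverse feature in $Z$ with probability $1/2$, four-wise independently. Each of $E_i$ and $E_j'$ then constrains at most two features. This gives $C=16$, and $C=4$ when $q=1$.

It remains to enumerate the outcomes. For fixed $k$ and $m$, there is an explicit sample space of polynomial size for $k$-wise independent uniform variables on $m$ values (Joffe (1974)). For prime $m$, evaluate a random polynomial of degree less than $k$ at distinct points of a sufficiently large field of characteristic $m$, and keep one coordinate. For composite $m$, take a product over its prime factors, with multiplicity. Our distribution of $Z$ does not depend on $S^*$, so we can evaluate $\Pi(S(Z))$ at every outcome. □

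### 4.2. Lower Bounds

We prove both lower bounds for $q=1$ and then transfer them to every $q$.

**Proposition 4.** *Fix $1\le\alpha<\rho$. In the showroom setting, finding an $\alpha$-approximation is NP-hard with two classes and revenue ratio at most $\rho$. This holds even if the swing is bounded by a constant depending only on $\alpha$ and $\rho$.*

*Proof.* Håstad (2001) shows that, for every $\epsilon>0$, it is NP-hard to distinguish two-colourable 4-uniform hypergraphs from those in which every two-colouring leaves at least a $1/8-\epsilon$ fraction of the edges monochromatic. We use the fraction $1/10$. Let the hypergraph have $m$ edges and vertex degrees $d_u\ge1$. We may assume that $\rho$ is rational. Let $\lambda$ be a large integer.

For each vertex $u$ and colour $c\in\{1,2\}$, create a feature $(u,c)$ in class $c$ with multiplier $\lambda^2$. For each edge $e$ and colour $c$, create a feature $(e,c)$ in class $3-c$ with multiplier $\lambda^{-4}$. Set $w_0=1/\lambda$, and create the following products.

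- For each edge $e$, vertex $u\in e$ and colour $c$, product $(u,e,c)$ has features $(u,c)$ and $(e,c)$, revenue 1 and initial weight $\lambda/m$.
- For each vertex $u$, product $u$ has features $(u,1)$ and $(u,2)$, revenue 1 and initial weight $d_u/(\lambda^3m)$.
- One further product has two neutral features, revenue $\rho$ and weight 1.

Let $W$ be the total weight of the products with revenue 1.

Given a proper two-colouring, display $(u,e,c)$ whenever $u$ has colour $c$. Every edge feature is seen, and exactly one feature of each vertex is seen. Hence $W\le(8m+\sum_ud_u)/(\lambda m)=12/\lambda$, and the revenue is at least $\rho/(1+13/\lambda)$.

In the other case, take any display. Give $u$ colour 1 if $(u,1)$ is seen, and colour 2 otherwise. Consider an edge $e$ whose vertices all have colour $c$.

- If $(e,3-c)$ is unseen, then each product $(u,e,3-c)$ has weight at least $\lambda/m$.
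- If $(e,3-c)$ is seen, then $(u,3-c)$ is seen for some $u\in e$. By the colouring rule, $c=1$ and both features of $u$ are seen. Product $u$ then has weight $\lambda d_u/m$, which is $\lambda/m$ for each edge containing $u$.

Thus each monochromatic edge contributes at least $\lambda/m$ to $W$, and $W\ge\lambda/10$. The revenue is at most $(\rho+W)/W\le1+10\rho/\lambda$. The gap tends to $\rho$ as $\lambda$ grows, and the swing is at most $\lambda^6$. □

The second lower bound uses a theorem of Chan (2016). Fix $L\ge3$, a finite abelian group $\mathbb G$, and a proper subgroup $\mathcal C\subset\mathbb G^L$ such that any two coordinates of a uniform element of $\mathcal C$ are uniform on $\mathbb G^2$. An instance has disjoint variable sets $X_1,\dots,X_L$ and an explicit distribution over constraints $(x_1,\dots,x_L;s)$, where $x_c\in X_c$ and $s\in\mathbb G^L$. An assignment $F$ satisfies this constraint if $(F(x_1),\dots,F(x_L))\in s+\mathcal C$. The *value* of the instance is the largest probability, over assignments, of satisfying a random constraint. Chan proves that, for every $\epsilon>0$, it is NP-hard to distinguish value at least $1-\epsilon$ from value at most $|\mathcal C|/|\mathbb G|^L+\epsilon$.

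**Proposition 5.** *Fix $L\ge3$ and $1\le\alpha\le\Gamma_L/(200L^5)$. In the showroom setting with $L$ classes and equal revenues, finding an $\alpha$-approximation is NP-hard.*

*Proof.* Let $a$ attain the maximum in $\Gamma_L$. The terms $a=1$ and $a=L$ equal 1 and the term $a=2$ is larger, so $2\le a\le L-1$. Choose a prime $p\in[2L^2,4L^2]$. Apply Chan's theorem with

$$\mathbb G=\mathbb Z_p,\qquad \mathcal C=\{(u+u',u+2u',\dots,u+Lu'):u,u'\in\mathbb Z_p\},\qquad\epsilon=p^{2-L}.$$

Then $|\mathcal C|=p^2$. The value is at least $1/2$ in the YES case and at most $2p^{2-L}$ in the NO case.

*Construction.* A *test* $T$ consists of a constraint $(x_1,\dots,x_L;s)$, a vector $y\in s+\mathcal C$, a set $J$ of $a$ classes, and values $r_{jc}\in\mathbb Z_p$ for all $j\in J$ and all classes $c\ne j$. Let $\mu(T)$ be its probability when the constraint is drawn from the instance and the other choices are uniform and independent. There are polynomially many tests of positive probability, and we keep only those.

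Let $\zeta>0$ be a small rational. For each $x\in X_c$ and $u\in\mathbb Z_p$, create a feature $(x,u)$ in class $c$ with multiplier $\zeta$. For each test $T$ and each $j\in J$, create a feature $(T,j)$ in class $j$ with multiplier $1/\zeta$. Each test gives $a+1$ products.

- Its *target* has features $(T,j)$ for $j\in J$ and $(x_c,y_c)$ for $c\notin J$. Its initial weight is $\zeta^a\mu(T)$.
- For each $j\in J$, a *carrier* has features $(T,j)$ and $(x_c,r_{jc})$ for $c\ne j$. Its initial weight is $\zeta^2\mu(T)$.

All revenues are 1, and $w_0=1/\zeta$.

Say that $T$ *passes* if every $(T,j)$ is seen and no $(x_c,y_c)$ with $c\notin J$ is seen. The target has weight $\mu(T)$ if $T$ passes, and at most $\zeta\mu(T)$ otherwise. A carrier always has weight at most $\zeta\mu(T)$. So, uniformly over instances and displays,

$$\Pi(S)=\zeta\big(\Pr(T\text{ passes})+o(1)\big)\qquad\text{as }\zeta\to0.\tag{9}$$

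*YES case.* Let $F$ be an optimal assignment. Display every carrier that has no feature of the form $(x,F(x))$. A test passes whenever $y_c=F(x_c)$ for all $c$ and $r_{jc}\ne F(x_c)$ for all $j$ and $c$. Therefore

$$\Pr(T\text{ passes})\ge\frac12\cdot\frac1{p^2}\left(1-\frac{L^2}p\right)\ge\frac1{64L^4}.\tag{10}$$

*NO case.* Fix any display. Let $I_x(u)$ indicate that $(x,u)$ is unseen, and let $h_x=\frac1p\sum_uI_x(u)$.

Suppose $T$ passes. Its target is not displayed, because $a<L$ and so the target has an unseen feature. All its carriers must therefore be displayed, and every $(x_c,r_{jc})$ is seen. Each class $c$ has at least $a-1$ independent values $r_{jc}$. Given the constraint, $y$ and $J$, the probability of passing is thus at most

$$\prod_{c=1}^L(1-h_{x_c})^{a-1}\prod_{c\notin J}I_{x_c}(y_c).$$

Put $z=1/(L-1)$. Expanding the product on the right shows that

$$\sum_{|J|=a}\ \prod_{c\notin J}I_{x_c}(y_c)\le z^{-a}\prod_{c=1}^L\big(z+I_{x_c}(y_c)\big).$$

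With $\varphi_x(u)=(1-h_x)^{a-1}(z+I_x(u))$, it follows that

$$\Pr(T\text{ passes})\le\frac{z^{-a}}{p^2\binom La}\ \mathbb E\left[\sum_{y\in s+\mathcal C}\ \prod_{c=1}^L\varphi_{x_c}(y_c)\right],\tag{11}$$

where the expectation is over the constraint.

Apply the arithmetic-geometric mean inequality to $z+h_x$ and $a-1$ copies of $(1-h_x)/(a-1)$. This gives

$$\sum_u\varphi_x(u)=p(1-h_x)^{a-1}(z+h_x)\le p\psi,\qquad\psi=\frac{(1+z)^a(a-1)^{a-1}}{a^a}.$$

We can therefore assign the variables independently so that $x$ takes value $u$ with probability at least $\varphi_x(u)/(p\psi)$. This random assignment satisfies a random constraint with probability at most $2p^{2-L}$. Hence the expectation in (11) is at most $2p^2\psi^L$.

Write $b=L-a$ and $P=(a-1)L$, so that $P+b=a(L-1)$. Using (8) twice,

$$\Pr(T\text{ passes})\le\frac{2z^{-a}\psi^L}{\binom La}\le2\,\frac{L^{aL}(a-1)^P}{(L-1)^{a(L-1)}a^{aL}}\cdot\frac{(L+1)a^ab^b}{L^L}=2(L+1)\frac{P^Pb^b}{(P+b)^{P+b}}\le\frac{2(L+1)}{\Gamma_L}.$$

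By (9) and (10), the gap tends to at least $\Gamma_L/(128L^4(L+1))$ as $\zeta\to0$. For $L\ge3$, this exceeds $\Gamma_L/(200L^5)$. □

The growth of $\Gamma_L$ is computed in Appendix A.

**Lemma 4.** *As $L\to\infty$, $\Gamma_L=((1+o(1))L/\ln L)^L$.*

**Theorem 2.** *Assume P ≠ NP, and fix $L\ge2$, $q\in(0,1]$ and $\rho\ge1$. The threshold $\tau$ for $L$ classes, revenue ratio at most $\rho$ and unrestricted swing satisfies*

$$\max\left\{\rho,\frac{\Gamma_L}{200L^5}\right\}\le\tau\le\max\{\rho,3L^7\Gamma_L\}.$$

*In particular, $\tau=\rho$ for $\rho\ge3L^7\Gamma_L$, and $\tau=((1+o(1))L/\ln L)^L$ for $\rho=1$. When $L=2$, we have $\tau=\rho$ for $\rho\ge16$, and for $\rho\ge4$ if $q=1$.*

*Proof.* The upper bounds are Proposition 3. For $q=1$, the lower bounds follow from Propositions 4 and 5, where we pad the former with neutral classes. The bound involving $\Gamma_2$ is trivial.

Each reduction distinguishes an optimal online revenue of at least $c_1$ from one of at most $c_2$, for positive constants $c_1$ and $c_2$. For $q<1$, set $\hat v_i=1$ for all $i$ and $\hat v_0=n\rho/\xi$. Every display then earns at most $\xi$ per offline customer. The gap is at least $qc_1/(qc_2+\xi)$, which tends to $c_1/c_2$ as $\xi\to0$. □

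## 5. Extensions

### 5.1. Choosing the Online Assortment

Lo and Topaloglu (2022) also allow the retailer to choose an online assortment $O\subseteq N$ independently of the display. Under a features tree, this leaves the showroom problem polynomial-time solvable. Without a tree, it removes the dependence on the revenue ratio.

**Corollary 1.** *Assume P ≠ NP, and consider the showroom setting with an independent online assortment and any bound on the revenue ratio. With swing at most $\kappa$ and any number of classes, the threshold is exactly $\sqrt\kappa$. With $L\ge2$ classes and unrestricted swing, it lies between $\Gamma_L/(200L^5)$ and $3L^7\Gamma_L$, and it is at most 4 for $L=2$.*

*Proof.* With equal revenues it is optimal to take $O=N$. So the equal-revenue lower bounds of Propositions 2 and 5 still apply.

Let $(S^*,O^*)$ be optimal, with revenue $\gamma$. Then

$$\sum_{i\in O^*}(\pi_i-\gamma)v_i(S^*)=w_0\gamma .$$

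Every $i\in O^*$ has $\pi_i\ge\gamma$, since otherwise removing it would raise the revenue.

Suppose a random display satisfies $\mathbb E[v_i(S)]\ge v_i(S^*)/C$ for all $i$, where $C\ge1$. Then some outcome has

$$\sum_{i\in O^*}(\pi_i-\gamma/C)v_i(S)\ge\sum_{i\in O^*}(\pi_i-\gamma)v_i(S)\ge w_0\gamma/C,$$

so $(S,O^*)$ earns at least $\gamma/C$. Inequality (2) supplies such a distribution with $C=\sqrt\kappa$, and the proof of Proposition 3 supplies the others. Each has polynomial support. For each display in the support, the best online assortment is revenue-ordered and can be found by enumeration (Talluri and van Ryzin (2004)). □

### 5.2. Bounded Swing with Offline Customers

**Corollary 2.** *Assume P ≠ NP, and fix $q\in(0,1)$. With swing at most $\kappa$, revenue ratio at most $\rho$ and any number of classes, the threshold lies between $G(\kappa,\rho)$ and $G(\kappa,\rho)+1$.*

*Proof.* Proposition 2 transfers to $q<1$ as in the proof of Theorem 2. For the upper bound, let $S_1$ be the better of $\emptyset$ and $N$ for online customers, and let $S_2$ be the best revenue-ordered assortment for offline customers. Bounding the two channels separately gives $\Pi(S^*)\le G(\kappa,\rho)\Pi(S_1)+\Pi(S_2)$. Return the better of $S_1$ and $S_2$. □

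## 6. Conclusion

Unless P = NP, the guarantees of the features tree do not extend to the model that it approximates. In the showroom setting with bounded swing and any number of classes, the best guarantee comes from displaying everything or nothing. With a fixed number of classes and unrestricted swing, the threshold equals the revenue ratio once that ratio is large enough. These are worst-case statements, so they are consistent with the good average performance of fitted trees.

Three questions remain. We do not know the exact threshold when both the swing and the number of classes are small, which is the regime of the experiments of Lo and Topaloglu (2022). Corollary 2 leaves an additive gap of 1. For equal revenues, Theorem 2 leaves a factor polynomial in $L$, which matters when $L$ is small.

## Appendix A: Deferred Proofs

**Proof of Lemma 1.** If $\rho=1$ or $D=1$, then one variable is constant and $\Phi=1$. Otherwise, write $u=\mathbb E[X]$ and $v=\mathbb E[Y]$. The inequalities $(X-1)(Y-1)\ge0$ and $(\rho-X)(D-Y)\ge0$ give

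$$\mathbb E[XY]\ge u+v-1,\qquad\mathbb E[XY]\ge Du+\rho v-\rho D .$$

The two right sides agree, and are positive, on the segment joining $(1,D)$ to $(\rho,1)$. Let $(u,v_0)$ lie on this segment.

The ratio $uv/(u+v-1)$ is nondecreasing in $v$. For $v\ge v_0$, the ratio $uv/(Du+\rho v-\rho D)$ has a positive denominator and is nonincreasing in $v$. Use the first bound when $v\le v_0$ and the second when $v\ge v_0$. In either case,

$$\frac{uv}{\mathbb E[XY]}\le\frac{uv_0}{u+v_0-1}.$$

The right side equals 1 at the ends of the segment. At any other point, $u=(\rho x+1)/(x+1)$ and $v_0=(x+D)/(x+1)$ for some $x>0$. The right side is then the expression in (7), which is at most $\Phi$. □

**Proof of Lemma 2.** A Label Cover instance consists of a biregular bipartite graph $(U,V,E)$, alphabets $\Sigma_U$ and $\Sigma_V$, and a map $\phi_e:\Sigma_U\to\Sigma_V$ for each edge $e$. A labeling satisfies $e=(u,v)$ if $\phi_e$ sends the label of $u$ to the label of $v$. For every $s>0$, it is NP-hard to distinguish instances in which all edges can be satisfied from instances in which at most an $s$ fraction can. This holds with degrees and alphabet sizes bounded in terms of $s$ (Arora et al. (1998), Raz (1998), Feige (1998)).

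Choose an integer $\ell$ with $(1-\eta)^\ell\le\eta/3$. Set $s=\eta/(3\ell)$ and $m=\lceil3t\ln t\rceil$.

*Construction.* Let $\mathcal B=U^m$. Let $\mathcal R$ consist of all triples $(j,v,h)$ with $1\le j\le m$, $v\in V$ and $h:\Sigma_V\to\{1,\dots,t\}$. There is one sample for each $(u_1,\dots,u_m)\in U^m$ and each $(a_1,\dots,a_m)\in\Sigma_U^m$. It contains the blue element $(u_1,\dots,u_m)$. It also contains $(j,v,h)$ whenever some edge $e=(u_j,v)$ has $h(\phi_e(a_j))=1$.

Since the degrees are bounded, we can greedily colour $V$ with a bounded number of colours so that vertices with a common neighbour get different colours. Let the type of $(j,v,h)$ consist of $j$, the colour of $v$, and $h$. The red elements of a sample then have distinct types, and the number of types is at most a constant $d$. Replacing the Label Cover instance by $dt$ disjoint copies at the outset makes $|\mathcal R|$ divisible by $dt$. This changes neither its value nor $d$.

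*YES case.* Take the samples whose labels agree with a satisfying labeling. They cover every blue element. They cover $(j,v,h)$ only if $h$ maps the label of $v$ to 1, which holds for an $\eta$ fraction of the red elements.

*NO case.* Take a set of samples that covers more than an $\eta$ fraction of $\mathcal B$. Let $U_j$ be the set of vertices that occur in position $j$ of these samples, and put $\theta_j=|U_j|/|U|$. Then $\prod_j\theta_j>\eta$, so

$$\frac1m\sum_j(1-\theta_j)\le\frac1m\sum_j\ln\frac1{\theta_j}\le\frac{\ln t}m\le\frac\eta3 .$$

Let $\Lambda_{jv}$ be the set of labels $\phi_e(a_j)$, taken over the chosen samples and the edges $e=(u_j,v)$. Let $V_j=\{v:|\Lambda_{jv}|\le\ell\}$.

Fix $j$. Give each $u\in U_j$ a label that accompanies it in position $j$ of some chosen sample. Give each $v\in V_j$ with $\Lambda_{jv}\ne\emptyset$ a uniformly random label from $\Lambda_{jv}$, and label the remaining vertices arbitrarily. Every edge between $U_j$ and $V_j$ is satisfied with probability at least $1/\ell$. By biregularity, these edges make up at least a fraction $|V_j|/|V|-(1-\theta_j)$ of $E$. Therefore

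$$|V_j|/|V|\le\ell s+1-\theta_j .$$

For fixed $j$ and $v$, the fraction of functions $h$ for which $(j,v,h)$ is uncovered equals $(1-\eta)^{|\Lambda_{jv}|}$. The uncovered fraction of $\mathcal R$ is thus at most

$$(1-\eta)^\ell+\frac1m\sum_j\frac{|V_j|}{|V|}\le\frac\eta3+\ell s+\frac\eta3=\eta .$$

□

**Proof of Lemma 4.** Let $a_0$ solve $a_0(1+\ln a_0)=L$, so that $a_0=(1+o(1))L/\ln L$.

For the upper bound, take $1\le a<L$ and $b=L-a$. Since $b\ln(L/b)\le a$,

$$\ln\binom{a(L-1)}b\le b\ln\frac{eaL}b\le L+(L-a)\ln a .$$

The right side is concave in $a$ and is maximized at $a_0$, where it equals $L\ln a_0+a_0$.

For the lower bound, take $a=\lceil a_0\rceil+1$ and $b=L-a$, with $L$ large. Using $b!\le eL(L/e)^b$,

$$\binom{a(L-1)}b\ge\frac{((a-1)L)^b}{b!}\ge\frac{(ea_0)^b}{eL}.$$

The logarithm of the right side is at least $(L-a_0-2)(1+\ln a_0)-\ln(eL)=L\ln a_0-O(\ln L)$. Together, the two bounds give $\Gamma_L^{1/L}=(1+o(1))a_0$. □
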